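# Poisson Flow Without the Additional Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The Poisson flow generative model (PFGM) of Xu, Liu, Tegmark and Jaakkola adds a coordinate to the data, because the flow can collapse when run in the data space itself. We ask how thin the data must be for this coordinate to be unnecessary, when trajectories start at infinity and stop on first reaching the data support. For compactly supported data in $\mathbb R^N$ with $N\ge4$, the critical Hausdorff dimension is exactly $N-2$. The flow recovers every such distribution whose support has zero Newtonian capacity. Our main result is an example in the other direction: for every $s>N-2$, a compact set of dimension at most $s$ can hide an isolated mode from the sampler. The mass of the mode is bounded below in terms of $N$ and $s$, while its probability of being generated is arbitrarily small.

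## 1 Introduction

PFGM [1] treats data as electric charge and generates samples by following field lines inward from infinity. Theorem 1 of [1] shows that this recovers a continuous, compactly supported density placed on a hyperplane. General data are put on a hyperplane by adding a coordinate, a step motivated in [1] by a uniform disk whose unaugmented flow collapses to the center.

That disk has full dimension, whereas data are often modeled as low-dimensional. It is therefore natural to try to replace the hyperplane by a bound on the dimension of the support. The closest result is due to Lee et al. [2]. They prove that a related Coulomb flow is exact for smooth positive densities on closed smooth manifolds of codimension at least two, and observe that trajectories can cross a target of codimension one.

Between these integers, counting dimensions suggests that any codimension greater than one should suffice. A set of dimension below $N-1$ does not separate $\mathbb R^N$, and almost every curve of a smooth flow misses it. One expects a field line to meet such a support only where it is meant to end.

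We show that this expectation fails throughout the gap. **For $N\ge4$ and every $s>N-2$, the unaugmented flow can miss almost all of a mode of a distribution whose compact support has dimension at most $s$** (Theorem 2). The charge on the support bends nearly all field lines bound for the mode into the support itself. **Compact supports of zero capacity, including all those of dimension below $N-2$, are sampled exactly** (Theorem 1). Thus the codimension-one guarantee of [1] depends on the geometry of the hyperplane, and no guarantee based on Hausdorff dimension alone extends beyond $N-2$.

## 2 Background and Related works

**Poisson field.** Let $N\ge3$, and let $\mu$ be a probability measure on $\mathbb R^N$ with compact support $K$. Its potential $\varphi$ solves $\Delta\varphi=-\mu$ and vanishes at infinity. We write $u=-\varphi$, so that $\Delta u=\mu$ and
$$\mathbf E(x)=\nabla u(x)=\frac1{|S^{N-1}|}\int\frac{x-y}{|x-y|^N}\,d\mu(y).$$
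The set $K$ is *polar* if it has zero Newtonian capacity. This holds whenever the Hausdorff measure $\mathcal H^{N-2}(K)$ is finite.

**Backward flow from infinity.** On a sphere $|x|=R$ enclosing $K$, the flux $\mathbf E\cdot(x/R)\,dS$ is a probability measure. It becomes uniform as $R\to\infty$, and the flow carries the flux measure of one sphere to that of another. The *backward flow* draws a point from this measure and follows $dx/dt=-\mathbf E(x)$ on its maximal interval of existence in $\mathbb R^N\setminus K$. This is the infinite-radius sampler of [1] without augmentation. We call it *exact* if the trajectory almost surely converges to a point with law $\mu$.

**Transport along field lines.** Conservation of flux underlies the Green lines of Brelot and Choquet [3] and gravitational allocation to point masses [4, 5]. The Coulomb flow of [2] starts from a smooth base density, and its analysis uses the fact that the field points toward the target manifold. Polar supports also appear in stochastic first-hitting samplers [6]. Our positive result combines Smirnov's decomposition [7] with a standard extremal-length argument [8].

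**Snowflakes.** Wolff [9] built domains in $\mathbb R^3$ whose harmonic measure has dimension below two, by repeatedly attaching small bumps to the boundary. Lewis, Verchota and Vogel [10] treated higher dimensions and both sides of the boundary. We borrow the idea of repeated attachment. Our problem requires the fluxes on the two sides to be positive and exactly proportional, and requires the dimension to approach $N-2$. We also use the large-scale regularity method of Avellaneda and Lin [11].

## 3 Poisson Flow in the Data Space

We first give the positive result (Section 3.1), then the example (Section 3.2) and the construction behind it (Section 3.3). Formal proofs are in Appendix A.

### 3.1 Polar data need no additional dimension

**Theorem 1.** *Let $N\ge3$. If the compact support of $\mu$ is polar, then the backward flow is exact.*

*Proof sketch.* The field decomposes into curves whose endpoints have law $\mu$. A curve that touches $K$ and leaves again does so at bounded potential, where the field has finite energy. A field of finite energy cannot carry positive flux out of a polar set.

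### 3.2 Hiding a mode behind a thin set

**Theorem 2.** *Let $N\ge4$ and $s>N-2$. There is $p_0=p_0(N,s)>0$ such that, for every $\varepsilon>0$, some probability measure $\mu$ with compact support $K$ has the following properties:*

1. *$\mathcal H^s(K)=0$ and $K\subset\{0\}\cup\{1/2\le|x|\le3/2\}$.*
2. *$\mu(\{0\})\ge p_0$.*
3. *The backward flow enters $\{|x|<1/2\}$ with probability at most $\varepsilon$.*

The failure occurs with the exact field, prior and ODE solution. It persists under any rule that stops the trajectory earlier. Together, the two theorems give, for $N\ge4$,
$$\inf\{\dim_H\operatorname{supp}\mu:\ \text{the backward flow of }\mu\text{ is not exact}\}=N-2 .$$

*Proof sketch.* Put mass $c$ at the origin and spread mass $1-c$ over the unit sphere. The sphere intercepts every field line bound for the origin. We deform it while keeping the inner flux equal to $c$ times the outer flux at every point. The intercepted lines then cross the surface in proportion to its charge. Once nearly all the charge lies in a small set, we replace the rest of the surface by finitely many point charges, and repeat.

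### 3.3 Concentrating the charge on an interface

Proportionality of the fluxes is a linear equation. An open set $\Omega$ defines a *medium*, with $a=1$ on $\Omega$ and $a=c$ elsewhere. A *solution* is a weak solution of
$$\nabla\cdot(a\nabla u)=0 .$$
Suppose the interface $\Sigma=\partial\Omega$ is smooth, with outward normal $\nu$. Write $u^-$ and $u^+$ for the inner and outer restrictions. A solution is continuous, harmonic off $\Sigma$, and satisfies $\partial_\nu u^-=c\,\partial_\nu u^+$. On $\Sigma$ we set
$$A=\partial_\nu u^+,\qquad T=\nabla_\Sigma u,\qquad g=|T|/A .$$
The charge is $\Delta u=(1-c)A\,dS$, so we must keep $A$ positive.

**Proposition 1.** *Let $N\ge4$ and $s>N-2$. There is $c\in(0,1/2)$ with the following property. Let $U\Subset U'$ be concentric open balls and let $\Sigma$ be a smooth interface meeting $\partial U$ in zero area. Let $u$ be a solution near $\overline{U'}$ with $A>0$. Given $\varepsilon>0$ and a compact set $Q\subset U'\setminus U$, one can change $\Omega$ in a compact subset of $U$ to obtain a smooth interface $\Sigma'$ and a solution $u'$ in $U'$ such that:*

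1. *$A'>0$ on $\Sigma'\cap\overline U$.*
2. *$|u'-u|+|\nabla u'-\nabla u|\le\varepsilon$ on $Q$, on both sides of $\Sigma$.*
3. *All but $\varepsilon$ of the charge of $u'$ in $U$ lies in finitely many open balls whose radii satisfy $\sum r_i^s\le\varepsilon$.*

*Proof sketch.* Where $g$ is small, we attach trees of thin tubes with $n$ generations. They move a fraction of order $n^{-1/2}$ of the charge to places where $A$ is exponentially larger in $n$. Where $g$ is large, a tree could acquire negative charge. There we attach shallow bumps, which drive $g$ back toward small values.

Successive steps must be separated in scale, but a separation polynomial in $n$ suffices. Each step therefore gains order $\sqrt n$ in $\log A$ at a cost of order $\log n$. The resulting dimension is $N-2+O(\log n/\sqrt n)$.

## 4 Conclusion

For $N\ge4$, the Hausdorff dimension below which the unaugmented Poisson flow is always exact is $N-2$. Above it, a support far too thin to separate space can still shield a mode. Placing the data on a hyperplane, as PFGM does, is thus useful even for some data of codimension arbitrarily close to two.

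# Appendix

## A Proofs

### A.1 Formal Proof of Theorem 1

We use Smirnov's theorem [7, Theorem C] in the following form. Let $X$ be a compactly supported integrable field with $\nabla\cdot X=\mu_0-\mu_1$, where $\mu_0,\mu_1$ are mutually singular probability measures. Then there is a random curve $\gamma$ of finite length, directed along $X$ at almost every point, with initial law $\mu_0$ and terminal law $\mu_1$, such that
$$\mathbb E\int_\gamma f\,ds\le\int f\,|X|\,dx\qquad\text{for all Borel }f\ge0 .$$

Apply this to $X=-\mathbf E\,1_{\{|x|<R\}}$. The initial law is the flux measure and the terminal law is $\mu$. The backward flow preserves volume off $K$, so its expected lifetime is at most the volume of the ball. Hence it almost surely does not converge to a zero of $\mathbf E$ off $K$, and $\gamma$ follows its trajectory up to the first visit to $K$. We must show that $\gamma$ ends at that visit.

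Since $K$ has zero volume, $\gamma$ spends zero length in $K$. If it continues, it therefore contains an arc that starts in $K$ and otherwise avoids $K$. The potential $\varphi$ is nondecreasing along this arc, so $\varphi<L$ on an initial part of it, for some integer $L$.

By polarity, there are smooth functions $\psi_j$ equal to $1$ on $K$, with supports shrinking to $K$ and $\|\nabla\psi_j\|_2\to0$. Every curve just described satisfies
$$\liminf_j\int_\gamma1_{\{\varphi<L\}}|\nabla\psi_j|\,ds\ge1 .$$
The truncation estimate $\int_{\{\varphi<L\}}|\nabla\varphi|^2\le L$ shows that the expectation of this integral is at most $\sqrt L\,\|\nabla\psi_j\|_2$. By Fatou's lemma, such curves have probability zero. ∎

### A.2 Estimates for Two-phase Media

From now on $N\ge4$. The letters $C,\kappa$ denote positive constants depending only on $N$, and $B_r=B(0,r)$. For a large integer $n$, we set
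$$c=n^{-C_1},\qquad \delta=n^{-C_2},\qquad \eta=\delta^{1/3}.$$
The exponent $C_1\ge1$ is fixed in Lemma 3. The letter $M$ denotes any bound of the form $Cc^{-C}$ whose constants do not depend on $C_2$. We choose $C_2$ last, so that $M\delta^\gamma\le1/n$ for each of the finitely many bounds $M$ and exponents $\gamma>0$ used below.

We need three standard tools; see [12] for the underlying elliptic estimates.

**(E1) Arbitrary media.** Solutions obey the maximum principle. Moser iteration and Caccioppoli's inequality have constants polynomial in the ellipticity ratio, so
$$\sup_{B_{1/2}}|v|\le M\|v\|_{L^1(B_1)},\qquad \|\nabla v\|_{L^2(B_{1/2})}\le M\operatorname{osc}_{B_1}v .$$

**(E2) Smooth interfaces.** Suppose $\Sigma\cap B_1$ is a graph through the origin with bounded $C^3$ norm. If $v$ is continuous, harmonic off $\Sigma$, and $\partial_\nu v^--c\,\partial_\nu v^+=f$, then on each side
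$$\|v^\pm\|_{C^{2,1/2}(B_{1/2})}\le C\big(\|v\|_{L^2(B_1)}+\|f\|_{C^2}\big).$$
The constant is independent of $c$. Indeed, after flattening, reflecting and freezing coefficients, $v^+-v^-$ solves a Dirichlet problem and $v^-+cv^+$ solves a Neumann problem. The usual Schauder argument applies to this pair.

**(E3) The flat medium.** A *flat solution* is a solution for $\Omega=\{x_N<0\}$. On a domain symmetric in $x_N$, flat solutions correspond to harmonic functions: if a harmonic function has even and odd parts $v_e,v_o$, the flat solution is $v_e+v_o$ above the plane and $v_e+cv_o$ below it. This correspondence and its inverse are bounded uniformly in $c$. Let $P$ be the flat solution corresponding to $x_N$.

A *tail* is a flat solution $z$ outside $\overline{B_1}$ that is $O(|x|^{1-N})$. Put $\|z\|=\sup_{|x|=2}|z|$. The corresponding harmonic function has zero spherical means, so
$$\|z\|\le C\operatorname{osc}_{|x|=2}z,\qquad |z|+|x||\nabla z|\le C\|z\||x|^{1-N}\quad(|x|\ge3).\tag{1}$$
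Suppose a medium in a ball centered on the plane is flat except in finitely many separated unit balls, also centered on the plane. Outside these unit balls, any solution is a flat solution in the whole ball plus one translated tail for each unit ball. This is the Laurent decomposition of harmonic functions. There are no monopole terms because $a\nabla v$ has zero flux around each unit ball.

**Lemma 1.** *There is $\rho_0=\rho_0(N)$ with the following property. Let a medium be flat outside $B_1$. If a solution $v$ in $B_{\rho_0}$ equals $w+z$ outside $\overline{B_1}$, where $w$ is a flat solution in $B_{\rho_0}$ and $z$ is a tail, then $\|z\|\le C\operatorname{osc}_{B_{\rho_0}}w$.*

*Proof.* The maximum principle for $v$ and (1) give
$$\operatorname{osc}_{|x|=2}z\le2\operatorname{osc}_{B_{\rho_0}}w+C\rho_0^{1-N}\|z\|.$$
For large $\rho_0$, the last term is absorbed using (1). ∎

**Lemma 2.** *There is $\lambda\ge1/M$ with the following property. Suppose that, for every $\sigma\in[\sigma_1,\sigma_2]$, the set $\Omega$ agrees in $B(x,\sigma)$ with some half-space, except within distance $\lambda\sigma$ of the boundary of that half-space. Then every solution satisfies*
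$$\operatorname{osc}_{B(x,\sigma_1)}v\le M(\sigma_1/\sigma_2)^{0.9}\operatorname{osc}_{B(x,\sigma_2)}v .$$

*Proof.* Rescale one such ball to $B_1$ and normalize so that $0\le v\le1$. Let $a_\flat$ be the half-space medium and put $f=(a_\flat-a)\nabla v\,1_{B_{1/2}}$. By (E1), $\|f\|_1\le M\lambda^{1/2}$.

The Green function of $a_\flat$ is given by the method of images, and its gradient is at most $M|x-y|^{1-N}$. Thus the decaying solution of $\nabla\cdot(a_\flat\nabla z)=\nabla\cdot f$ has $\|z\|_{L^1(B_1)}\le M\lambda^{1/2}$. The function $v-z$ solves the half-space equation in $B_{1/2}$, so it is $M$-Lipschitz in $B_{1/4}$. Applying (E1) on $B_{2\tau}$ gives
$$\operatorname{osc}_{B_\tau}v\le M(\tau+\tau^{-N}\lambda^{1/2}).$$
For $\tau=(2M)^{-10}$ and $\lambda=\tau^{2N+2}$, this is at most $\tau^{0.9}$. Iteration proves the lemma. ∎

### A.3 Trees and Bumps

A *gadget* is a smooth domain $\Omega_*$ that agrees with $\{x_N<0\}$ outside $B_1$. For a horizontal vector $T$, its *model solution* is
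$$u_*=T\cdot x+P+z_*,$$
where $z_*$ is the decaying, finite-energy correction given by the Lax–Milgram theorem. Outside $\overline{B_1}$, it is a tail. We write $A_*,T_*,g_*$ for the associated quantities on $\Sigma_*$.

**The tree.** Fix a large integer $m$ and put $J=m^{N-2}$. Choose $y_1,\dots,y_J$ in the unit ball of $\mathbb R^{N-1}$ at mutual distances at least $100/m$. For a small constant $b$, set
$$d_j=(1+j)m^{-j},\qquad \ell_j=b\,d_j(1+j)^{-(N-1/2)/(N-3)} .$$
These choices give
$$J^jd_j\ell_j^{N-3}=b^{N-3}(1+j)^{-3/2},\qquad J^{-j}d_j^{2-N}=(1+j)^{2-N}.\tag{2}$$

The edge of generation $0$, the trunk, joins $0$ to $e_N/2$. For $1\le j\le n$, attach the $J$ segments with displacement vectors $d_j(y_i,1)$ to the upper end of each edge of generation $j-1$.

The descendants of an edge of generation $j\ge1$ lie within $4d_j/m$ of its upper end, and that end is at least $70d_j/m$ from the sibling edges. It follows that two nonadjacent edges are at distance at least $\kappa d_i$, where $i$ is the generation of their last common ancestor. Here an edge counts as its own ancestor.

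Thicken each edge of generation $j$ to a tube of radius $\ell_j$. At its upper end add a ball of radius $C\ell_j$, large enough that the tubes leave it through separated discs. Take the union with the lower half-space and round off the circular creases. After rescaling by $\ell_j$, the junctions form a compact family, so the rounding can be done with uniform smoothness bounds.

Let $\ell=\ell_j$ on generation $j$ and $\ell=1$ on the plane. Once $b$ is fixed, (E2) applies at scale $\kappa\ell$ at every point of $\Sigma_*$, uniformly in $n$.

**Lemma 3.** *There are $b,g_0>0$ and $C_1$ such that, for large $n$ and $|T|\le2g_0$, the tree satisfies*
$$\kappa\le\ell A_*\le C,\qquad \ell|T_*|\le C .$$
*Moreover, $\|z_*\|\le C$, and $u_*-T\cdot x$ has oscillation at most $C$ on every ball of radius $3$.*

*Proof.* Lemma 1, the maximum principle and (E2) give all the upper bounds for $|T|\le1$. By linearity, they also show that $T$ changes $\ell A_*$ by at most $C|T|$. It remains to prove the lower bound for the model solution $v$ with $T=0$.

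*Step 1: $\sigma_n:=\sup_{\Sigma_*}|v|$ tends to zero.* We know that $|\nabla v|\le C/\ell$ in the tubes and $|\partial_\nu v^-|\le Cc/\ell$ on $\Sigma_*$. Let $S$ be the middle cross-section of a tube of generation $j$, and let $H$ be the part of the tree beyond $S$. Put $w=(v-\max_Sv)_+$ on $H$. Since $w\le C$ and $w=0$ on $S$, integration by parts and (2) give
$$\int_H|\nabla w|^2\le Cc\int_{\partial H\setminus S}\frac{dS}{\ell}\le CcJ^{-j}\le Cc\,d_j^{N-2}.$$

Let $H_0$ be the part of $H$ up to the middle sections of the children, or all of $H$ if $j=n$. It is a connected union of at most $n^C$ uniformly Lipschitz, overlapping pieces of size $\ell_j$. Poincaré's inequality gives $\int_{H_0}w^2\le n^Cc\,\ell_j^N$. Together with the gradient bound, this yields
$$\sup_{H_0}w\le(n^Cc)^{1/(N+2)}\le n^{-2}$$
for a sufficiently large $C_1$. The same holds for $-v$. Summing over generations, $|v|$ beyond the middle of the trunk exceeds its maximum on that section by at most $2/n$.

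Now fix a large $\rho$ and use the same test function on $\Omega_*\cap B_\rho$, with $S$ the lower hemisphere. There $|v|\le c\rho+C\rho^{1-N}$, and the energy of $w$ is at most $C(\rho)c$. Poincaré's inequality on the fixed domain formed by the half-ball and the lower trunk shows that $w\to0$ uniformly on this domain. Using (1) outside $B_\rho$, we get $\limsup\sigma_n\le C\rho^{1-N}$. Let $\rho\to\infty$.

*Step 2: a barrier.* Define
$$\Phi(x)=\sum_{j=0}^n\ \sum_{e\text{ of generation }j}\ell_j^{N-3}\int_e|x-y|^{2-N}\,d\mathcal H^1(y).$$
On the surface of the tree, $\Phi\ge\kappa$. Suppose $x$ is within $CL\ell_j$ of an edge $e$ of generation $j$ and at least $L\ell_j$ from all edges, where $b$ is small in terms of $L$. Since $N\ge4$, the edge $e$ and its neighbors contribute at most $CL^{3-N}$ to $\Phi(x)$.

Group the other edges by the generation $i$ of their last common ancestor with $e$. By (2), group $i$ has total weight at most $Cb^{N-3}J^{-i}$, and it lies at distance at least $\kappa d_i$. Hence
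$$\Phi(x)\le CL^{3-N}+Cb^{N-3}\sum_i(1+i)^{2-N}.$$
The constants in this step do not depend on $L$ or $b$.

*Step 3: the normal derivative.* The maximum principle outside $\Omega_*$ gives
$$v+\sigma_n\ge\max(0,\,x_N-C\Phi).$$
Choose $L$ large and then $b$ small. The right side is then at least $1/8$ at the points of Step 2 with $x_N\ge1/4$. The same holds at height $1/4$ away from the trunk.

Each point of $\Sigma_*$ has an exterior tangent ball of radius $\kappa\ell$. Its center is joined to one of the preceding points by a Harnack chain of bounded length. Harnack's inequality and the Hopf barrier in the tangent ball give $v+\sigma_n\ge\kappa\tau$ at distance $\tau\ell$ along the normal, for small $\tau$. By (E2) and Taylor's formula,
$$\kappa\tau\le2\sigma_n+\tau\ell A_*+C\tau^2 .$$
Fix $\tau$ small and take $n$ large. ∎

**The bump.** Fix a nonzero radial function $h_*\in C_c^\infty(\{|x'|<1/2\})$ on $\mathbb R^{N-1}$ with nonnegative Fourier transform. For $g=|T|\ge2g_0$, let
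$$\Omega_*=\{x_N<\vartheta h_*(x')\},\qquad\vartheta=\frac{\theta}{1+g},$$
and put $\ell=1$.

**Lemma 4.** *There is a constant $\theta>0$ such that, for large $n$ and all $g\ge2g_0$, the bump satisfies $|A_*-1|\le1/4$ and $|T_*|\le g+C$. Over a fixed disc, it satisfies*
$$A_*\ge1+\kappa,\qquad g_*\le(1-\kappa)g .$$
*The last assertion of Lemma 3 also holds.*

*Proof.* Take $T=ge_1$. A compactly supported change of variables flattens the interface and turns the equation into a perturbation of the flat one, smooth in $\vartheta$. The flat problem splits into half-space Dirichlet and Neumann problems as in (E2). It is therefore solvable in piecewise $C^{2,1/2}$, with decay, uniformly in $c\in[0,1/2]$.

A Neumann series shows that the corrections to $P$ and to $x_1$ are smooth in $(\vartheta,c)$ and vanish at $\vartheta=0$. The total correction is thus $O((1+g)\vartheta)=O(\theta)$, which gives the upper bounds.

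At $c=0$, the first-order corrections $\vartheta q^\pm$ are decaying harmonic functions with $\partial_Nq^-=g\,\partial_1h_*$ and $q^+=q^--h_*$ on the plane. Writing $\Lambda=(-\Delta_{x'})^{1/2}$, we obtain
$$A_*=1+\vartheta(\Lambda h_*-2g\,\partial_1h_*)+O(\theta^2+c),$$
$$|T_*|=g+\vartheta g\,\partial_1^2\Lambda^{-1}h_*+O(\theta^2+c).$$
At the origin, $\Lambda h_*>0$, $\partial_1^2\Lambda^{-1}h_*<0$ and $\partial_1^2h_*<0$. On a small nearby disc in $\{x_1>0\}$, the first two signs persist and $\partial_1h_*\le-\kappa$. There,
$$A_*\ge1+\kappa\theta-C(\theta^2+c),\qquad |T_*|\le g+C(\theta^2+c).$$
Choose $\theta$ small in terms of $g_0$, and then $n$ large. ∎

### A.4 One Refinement Step

The *local units* at $(x,r)$, for $x\in\Sigma$, have origin $x$, vertical direction $\nu(x)$, unit of length $r$ and unit of potential $rA(x)$. We call $(\Sigma,u)$ *$\lambda$-flat at $(x,r)$* if, in these units, $\Omega\cap B_{100}$ is the subgraph of a function $h$ and
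$$(1+g(x))\|h\|_{C^3}\le\lambda,\qquad |\nabla^2u^\pm|\le\lambda\quad\text{in }B_{100}.$$
Reducing $r$ by a factor $\sigma\le1$ replaces $\lambda$ by $C\sigma\lambda$. For small $\lambda$, both $A$ and $1+g$ are constant on $\Sigma\cap B_{100}$ up to factors $1+O(\lambda)$.

Start from the data $(\Sigma_0,u_0)$ of Proposition 1 and fix a concentric ball $U_0\Subset U$. At level $k$, write
$$\mu_k=\Delta u_k,\qquad \omega_k=\omega_0\delta^{3k/2},\qquad r_k(x)=\omega_k/A_k(x).$$
We maintain the following hypothesis.

**(H$_k$)** At every $x\in\Sigma_k\cap\overline U$, we have $A_k(x)>0$, and $(\Sigma_k,u_k)$ is $\eta$-flat at $(x,r_k(x))$.

Choose $\omega_0$ so that (H$_0$) holds and $1000\max r_0$ is smaller than the gaps between $\partial U_0$, $\partial U$ and $\partial U'$. For $k<k_0$, where $k_0$ will be large, leave the interface unchanged.

For $k\ge k_0$, choose a maximal disjoint family of balls $B(x_i,10r_k(x_i))$ with $x_i\in\Sigma_k\cap U_0$. We call them *patches*. In the local units of each patch, do the following.

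1. Multiply $h$ by a fixed cutoff that is $0$ for $|x'|\le2$ and $1$ for $|x'|\ge3$.
2. At each point of $\delta D\mathbb Z^{N-1}\cap B_1$, insert a gadget scaled by $\delta$. Use the tree if $g_k(x_i)<2g_0$, and otherwise the bump with parameter $g_k(x_i)$.

Here $D$ is a large constant. Let $u_{k+1}$ be the solution for the new medium in $U'$ with the boundary values of $u_0$.

Every $y\in\Sigma_{k+1}$ has a *parent* $x\in\Sigma_k$ within distance $C\eta r_k(x)$. It is the vertical projection of $y$ inside a patch, and $y$ itself elsewhere.

In this subsection we assume the following stability estimate, which is proved in A.5.

**(S$_k$)** In the local units at $(x,r_k(x))$, for every $x\in\Sigma_k\cap\overline U$,
$$\|\nabla(u_{k+1}-u_k)\|_{L^2(B_{10})}\le\delta^{1/7}.$$

**Lemma 5.** *Assume (H$_k$) and (S$_k$). Let $y\in\Sigma_{k+1}\cap\overline U$ have parent $x$.*

*(a) We have $\kappa\le A_{k+1}(y)/A_k(x)\le e^{Cn}$, and $(\Sigma_{k+1},u_{k+1})$ is $C$-flat at $(y,\kappa\delta^{-1/2}r_{k+1}(y))$. In particular, (H$_{k+1}$) holds.*

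*(b) If $\rho\le20r_k(x)$ and $B(y,\rho)\subset U$, then*
$$\mu_{k+1}(B(y,\rho))\le C\rho^{N-2}\max(\delta\omega_k,\,A_k(x)\rho).$$

*(c) Around each inserted gadget, after rescaling, the estimates on $A,T,g$ in Lemma 3 or 4 hold for $u_{k+1}$, with adjusted constants and $1/2$ in place of $1/4$.*

*Proof.* **Away from the gadgets.** Work in the local units of a patch, and let $T$ be the tangential gradient at its center. By (H$_k$), (S$_k$) and Poincaré's inequality, $u_{k+1}-T\cdot x-P$ is within $C\delta^{1/7}$ of a constant in $L^2(B_{10})$. Subtract that constant.

On balls of radius $1/10$ containing no gadget, apply (E2) to $u_{k+1}-T\cdot x$. Its interface datum is $-(1-c)T\cdot\nu=O(\eta)$. We obtain a bounded $C^{2,1/2}$ norm, and interpolation gives
$$A_{k+1}=1+O(1/n),\qquad |T_{k+1}|=|T|+O(1/n).\tag{3}$$
We also obtain $|u_{k+1}-T\cdot x-P|\le C/n$ on $\partial B_{3/2}$. If $x$ lies outside the ball $B_5$ of every patch, then $B(x,r_k(x)/2)$ is unmodified, and the same argument gives (3) in the units at $x$.

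**Near the gadgets.** Rescale lengths and potentials by $R=1/\delta$, so that the gadgets have unit size. By (E3), outside their unit balls,
$$u_{k+1}=T\cdot x+P+w+\sum_pz_p ,$$
where $w$ is a flat solution in $B_{2R}$ and $z_p$ is a tail centered at the lattice point $p$. Let $\tau=\max_p\|z_p\|$. By (1), $|w|\le C(R/n+\tau)$ on $\partial B_{3R/2}$.

Consider the part of $B_{5R/4}$ within distance $D/4$ of the Voronoi cell of $p$. The gradient bounds in (1) are summable over an $(N-1)$-dimensional lattice, so on this set
$$\Big|\nabla\Big(w+\sum_{p'\ne p}z_{p'}\Big)\Big|\le\lambda_1:=C\big(1/n+\tau/R+\tau D^{-N}\big).$$
Take $D\ge4\rho_0$. Lemma 1, applied to $u_{k+1}-u_*(\cdot-p)$, gives $\|z_p-z_*(\cdot-p)\|\le C\lambda_1$. Thus $\tau\le C+C\lambda_1$. For large $D$ and then large $n$, it follows that $\tau\le C$ and $\lambda_1\le CD^{-N}$, with constants independent of $D$.

By the maximum principle, $u_{k+1}-u_*(\cdot-p)$ has oscillation at most $CD^{-N}$ on balls of radius $3$ centered in the cell and in $B_{6R/5}$. By (E2), its gradient on the interface is at most $CD^{-N}/\ell$. Fixing $D$ large proves (c).

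The function $u_{k+1}-T\cdot x$ has bounded oscillation on the same balls, and $\ell A_{k+1}\asymp1$. Hence (E2) gives $C$-flatness at scale $\kappa\ell$. In the original units this scale is comparable to $\delta\omega_k/A_{k+1}=\delta^{-1/2}r_{k+1}$. This proves (a), since $C\delta^{1/2}\le\eta$.

Finally, testing the Laplacian against a cutoff gives
$$\mu_{k+1}(B(y,\rho))\le C\rho^{N-2}\operatorname{osc}_{B(y,2\rho)}(u_{k+1}-T\cdot x).$$
This proves (b) for $\rho\le\delta r_k$. For larger $\rho$, cover the interface by $C(\rho/\delta r_k)^{N-1}$ balls of radius $\delta r_k$. ∎

The next lemma measures the progress of both gadgets with a single weight.

**Lemma 6.** *There are a constant $\beta>0$ and a function $V(g)\asymp\sqrt{1+g}$ such that the weights*
$$F_k=A_k^{-1/n}\big(1+\beta n^{-1/2}V(g_k)\big)$$
*satisfy the following under (H$_k$) and (S$_k$). In each patch, let $\zeta$ be a fixed smooth cutoff equal to $1$ on $B_5$ and supported in $B_6$. Then*
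$$\int\zeta F_{k+1}\,d\mu_{k+1}\le(1-\kappa n^{-1/2})\int\zeta F_k\,d\mu_k .\tag{4}$$
*In $U$, outside the balls $B_5$ of the patches, $F_{k+1}A_{k+1}\le(1+C/n)F_kA_k$.*

*Proof.* For constants $q,L'$ to be chosen, set
$$\psi(g)=\max(g,g_0)^{-q},\qquad V(g)=\sqrt{1+g}+L'\big(g_0^{-q}-\psi(g)\big).$$
The last assertion follows from (3).

Work in the units of a patch. Let $g$ be the value at its center, use primes for level $k+1$, and write $\langle\cdot\rangle$ for the average with respect to $\zeta\mu_{k+1}$. By (S$_k$),
$$\int\zeta\,d(\mu_{k+1}-\mu_k)=-\int\nabla\zeta\cdot\nabla(u_{k+1}-u_k)=O(1/n).\tag{5}$$
Also, $F_k$ is constant on the patch up to a factor $1+O(1/n)$. It suffices to compare $\langle F'\rangle$ with that constant.

*Bump patches.* Here $1/2\le A'\le2$ and $|T'|\le g+C$. On a fixed fraction of the charge, $g'\le(1-\kappa)g$ and $A'\ge1+\kappa$. For large $q$, this gives $\langle\psi(g')\rangle\ge2\psi(g)$.

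Next, $1+g'\le(g+C)/A'$, so
$$\big\langle\sqrt{1+g'}\big\rangle\le\sqrt{g+C}\ \frac{\int\zeta\sqrt{A'}\,dS}{\int\zeta A'\,dS}\le\sqrt{g+C}\,\big(1-\kappa+Cg^{-2}+C/n\big).$$
The second inequality uses $2\sqrt{A'}=1+A'-(\sqrt{A'}-1)^2$, equation (5), and the bound $C/g$ on the slope of the interface. The right side is at most $(1-\kappa)\sqrt{1+g}$ once $g$ exceeds a constant $g_1$.

For $2g_0\le g\le g_1$, the square-root term of $V$ increases on average by at most $C$, while the other term decreases by at least $L'g_1^{-q}$. Choose $L'$ large. Then $\langle V(g')\rangle\le(1-\kappa)V(g)$ for all $g\ge2g_0$. Since $V\ge1$ and $A'^{-1/n}\le1+1/n$, inequality (4) follows for any fixed $\beta$ and large $n$.

*Tree patches.* Here $A'\ge\kappa$ and $g'\le C$. By (2) and Lemma 5(c), generation $j$ carries a fraction at least $\kappa(1+j)^{-3/2}$ of the charge. The generations $j\ge n/2$ therefore carry a fraction at least $\kappa n^{-1/2}$, and on them $A'\ge\kappa/\ell_j\ge e^{n/2}$. Hence
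$$\langle F'\rangle\le\big(1+C/n-\kappa n^{-1/2}\big)\big(1+C\beta n^{-1/2}\big).$$
Choosing $\beta$ small gives (4). ∎

### A.5 Stability Under Refinement

A modification in one patch changes the field everywhere. We now show that these changes cannot spoil the other patches.

**Lemma 7.** *If $k_0$ is large enough, then (H$_k$) and (S$_k$) hold for all $k$.*

*Proof.* By Lemma 5 and induction, it suffices to prove (S$_k$) assuming (H$_k$) and the conclusions of Lemma 5 at all earlier levels. For $k<k_0$, there is nothing to prove.

*Step 1: the source.* The difference $v=u_{k+1}-u_k\in H_0^1(U')$ satisfies
$$\int a_{k+1}\nabla v\cdot\nabla\xi=\int(a_k-a_{k+1})\nabla u_k\cdot\nabla\xi .$$
We claim that, in local units, each patch contributes at most $C\sqrt\eta\,\|\nabla\xi\|_{L^2(B_5)}$ to the right side.

The media differ on a set of volume at most $C\eta$, and $\nabla u_k=T+O(1)$. This proves the claim except for the term containing $T$ in a bump patch. In that case both interfaces are graphs, of $h$ and $h'$, with
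$$|h'-h|\le C\eta/(1+g),\qquad |\nabla h|+|\nabla h'|\le C/(1+g).$$
By the divergence theorem, the remaining term is a bounded multiple of
$$\int\big[\xi(x',h')-\xi(x',h)\big]\,T\cdot\nabla h'\,dx'+\int\xi(x',h)\,T\cdot\nabla(h'-h)\,dx' .$$
Cauchy–Schwarz in the layer between the graphs bounds the first integral. The trace theorem bounds the second, because interpolation gives $|T|\,\|h'-h\|_{H^{1/2}}\le C\sqrt\eta$. This proves the claim.

By the Riesz representation theorem, the right side equals $\int f\cdot\nabla\xi$, where $f=\sum_if_i$ and $f_i$ is supported in $B(x_i,5r_k(x_i))$. In the original units,
$$\|f_i\|_2^2\le C\eta\,\omega_k^2\,r_k(x_i)^{N-2}\le C\eta\,\omega_k\,\mu_k\big(B(x_i,r_k(x_i))\big).\tag{6}$$

*Step 2: charge at intermediate scales.* Fix $x\in\Sigma_k\cap\overline U$. Write $A_j,r_j$ for the values at its ancestor of level $j$. For $j<k$ and $r_{j+1}\le\rho\le r_j$, define
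$$\varpi(\rho)=\min\{A_{j+1}\rho,\ \max(\delta\omega_j,A_j\rho)\}\in[\omega_{j+1},\omega_j].$$
Suppose $B(x,2r_0)$ meets a patch, so that all balls in this step lie in $U$. We claim that
$$\mu_k(B(x,3\rho))\le C^{k-j}\varpi(\rho)\rho^{N-2}.\tag{7}$$

Let $y$ be the ancestor of level $j+1$. Lemma 5 gives $\mu_{j+1}(B(y,10\rho))\le C\varpi(\rho)\rho^{N-2}$: use flatness when $\rho\le\kappa\delta\omega_j/A_{j+1}$, and part (b) otherwise.

Radii shrink by a factor at most $C\delta^{3/2}$ at each step. Thus $\Sigma_k$ lies locally within $C\eta r_{j+1}$ of $\Sigma_{j+1}$. We can cover $\Sigma_k\cap B(x,3\rho)$ by boundedly overlapping balls $B(z,r_{j+1}(z))\subset B(y,10\rho)$ with $z\in\Sigma_{j+1}$.

Assume inductively that the $\mu_k$-mass of each such ball is at most $C^{k-j-1}$ times its $\mu_{j+1}$-mass. This is trivial for $j+1=k$. Summing proves (7). The same covering of a level-$j$ ball proves the inductive assertion at level $j$, since its $\mu_j$-mass is comparable to $\omega_jr_j^{N-2}$.

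*Step 3: decay of solutions.* For $\rho$ as above with $\rho\ge40r_k$, every solution $w$ for the medium $a_{k+1}$ in $B(x,\rho)$ satisfies
$$\operatorname{osc}_{B(x,20r_k)}w\le M^{k-j}\big(\omega_k/\varpi(\rho)\big)^{0.9}\operatorname{osc}_{B(x,\rho/2)}w .\tag{8}$$
To see this, consider radii $\sigma\in[r_k,r_0]$ in one of the ranges
$$M\delta r_i\le\sigma\le\delta^{-1/2}r_i/M .$$

- If $\sigma\ge r_i$, then $\Sigma_i$ has curvature at most $C\delta^{1/2}/r_i$ in the ball, by Lemma 5(a). Subsequent changes stay within $C\eta r_i$ of it.
- If $\sigma\le r_i$, then all changes stay within $C\delta r_i$ of the flattened surface of step $i$, whose curvature is at most $C\eta/r_i$.

For a suitable $M$, Lemma 2 therefore applies throughout each range, and there $\varpi(\sigma)\asymp A_i\sigma$. Between consecutive ranges, $\varpi$ changes by a factor at most $CM^2$, because $\delta\omega_i=\delta^{-1/2}\omega_{i+1}$. Across these gaps we use only that oscillation does not increase on smaller balls. Multiplying the estimates gives (8).

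*Step 4: summation.* Split $f$ into its parts in $B(x,40r_k)$, in dyadic annuli $\{\rho\le|\cdot-x|<2\rho\}$ with $40r_k\le\rho\le r_0$, and in the remaining region. Split $v$ accordingly. Each part of $v$ has gradient norm at most $1/c$ times the $L^2$ norm of its source.

The inner ball meets boundedly many patches. By (6), it contributes at most $M\sqrt\eta$ to the norm in (S$_k$).

The part generated by an annulus is a solution in $B(x,\rho)$. By (6), (7) and (E1), its oscillation on $B(x,\rho/2)$ is at most $M^{k-j}\sqrt{\eta\,\omega_k\varpi(\rho)}$. By (8), its oscillation on $B(x,20r_k)$ is at most
$$M^{k-j}\sqrt\eta\,\omega_k\big(\omega_k/\varpi(\rho)\big)^{0.4}\le M\sqrt\eta\,\omega_k\,(M\delta^{0.6})^{k-j-1}.$$
There are at most $Cn\le M$ annuli for each $j$. Their total contribution is at most $M\sqrt\eta\,\omega_k$.

Finally, covering by level-$0$ balls gives $\|f\|_2^2\le C_0C^k\omega_k$. Here $C_0$ may depend on the initial data, $n$ and $\omega_0$, but not on $k$ or $k_0$. By (8), the remaining region contributes oscillation at most
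$$C_0M^k\omega_k^{1.4}\le C_0(M\delta^{0.6})^k\omega_k .$$
This is at most $\sqrt\eta\,\omega_k$ for all $k\ge k_0$, if $k_0$ is large.

Caccioppoli's inequality now bounds the norm in (S$_k$) by $M\sqrt\eta=M\delta^{1/6}\le\delta^{1/7}$. ∎

### A.6 Proof of Proposition 1

We take $(\Sigma',u')=(\Sigma_k,u_k)$ with $k\gg k_0\gg1$. Property 1 is part of (H$_k$).

All modifications lie in a neighborhood of $\Sigma_0\cap\overline{U_0}$ that shrinks as $k_0\to\infty$. The energy estimate
$$\|\nabla(u_k-u_0)\|_2\le c^{-1}\|\nabla u_0\|_{L^2(\{a_k\ne a_0\})}$$
shows that $u_k\to u_0$ in $H^1$, uniformly in $k$. Together with (E2), this gives property 2. It also gives positivity of $\mu_k$ near $\overline U$, a uniform bound on $\mu_k(U)$, and weak convergence there to $\mu_0$.

Put $O_{k_0}=U_0$, and obtain $O_{k+1}$ by reducing the radius of $O_k$ by $100\max r_k$. The total reduction tends to zero as $k_0\to\infty$. Since $\mu_0(\partial U)=0$, we can choose $U_0$ and then $k_0$ so that $\mu_k(U\setminus O_k)\le\varepsilon/2$ for all $k\ge k_0$.

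Let $Z_k=\int_{O_k}F_k\,d\mu_k$. Consider the patches for which $B(x_i,30r_k(x_i))$ meets $O_{k+1}$. These enlarged balls lie in $O_k$ and, by maximality, cover $\Sigma_k\cap O_{k+1}$. On each, $F_kA_k$ is nearly constant. The cutoffs of these patches therefore capture a fixed fraction of $\int F_k\,d\mu_k$ over the union of the enlarged balls. Lemma 6 gives
$$Z_{k+1}\le(1+C/n)(1-\kappa n^{-1/2})Z_k\le e^{-2\kappa_1/\sqrt n}Z_k$$
for a constant $\kappa_1=\kappa_1(N)>0$ and large $n$.

Since $F_k\ge A_k^{-1/n}$, Markov's inequality yields
$$\mu_k\big(O_k\cap\{A_k\le e^{\kappa_1\sqrt n\,k}\}\big)\le Z_ke^{\kappa_1k/\sqrt n}\longrightarrow0 .$$
Choose a maximal disjoint family of balls $B(x,r_k(x))$ centered in the rest of $\Sigma_k\cap O_k$. Their fourfold enlargements cover that set. Each ball has charge at least $\kappa\omega_kr_k(x)^{N-2}$ and radius at most $\omega_0e^{-\kappa_1\sqrt n\,k}$. Therefore
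$$\sum r_k(x)^s\le C_0\,\omega_k^{-1}e^{-(s-N+2)\kappa_1\sqrt n\,k}\le C_0\exp\Big(k\big[\tfrac32C_2\log n-(s-N+2)\kappa_1\sqrt n\big]\Big).$$
Choose $n$, depending only on $N$ and $s$, so that the bracket is negative. This fixes $c$, and property 3 holds for large $k$. ∎

### A.7 Formal Proof of Theorem 2

We may assume $s<N-1$ and $\varepsilon$ small. Take $c$ from Proposition 1.

**Configurations.** A *configuration* consists of a bounded smooth open set $\Omega$, a positive compactly supported measure $\Delta u$ with $u\to0$ at infinity, and a finite union $W$ of disjoint closed balls. We require that:

- the measure consists of finitely many atoms off $\Sigma$, a bounded density on $\Sigma$, and a bounded volume density;
- near $W$, the function $u$ is a solution with $A>0$.

All balls are chosen with boundaries meeting the interface in zero area. The *leak* of the configuration is
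$$\int_{\Sigma\setminus W}|\partial_\nu u^-|\,dS .$$

Start with $\Omega=B_1$, an atom of mass $c$ at the origin, and uniform mass $1-c$ on the unit sphere. By Vitali's theorem, we can choose $W_0$ from balls of radius below $1/4$ centered on the sphere so that the leak is below $\varepsilon/4$.

Given a configuration $(\Omega,u,W)$ and a tolerance $\epsilon>0$, we build the next one in four steps.

*Step 1: reserve a little positive charge.* Shrink the balls of $W$ concentrically, obtaining $W^-$, so that the flux through $\Sigma\cap(W\setminus W^-)$ is below $\epsilon$. Let $\psi$ be the capacitary potential of $W^-$. By Hopf's lemma, there are $\alpha_1<\alpha_2<1$ such that $\{\alpha_1\le\psi<1\}$ lies in the interior of $W$ and contains no critical point of $\psi$.

Choose a smooth convex function $G$ with $G(\alpha)=-\alpha$ for $\alpha\le\alpha_1$, with $G''>0$ on $(\alpha_1,\alpha_2)$, and constant for $\alpha\ge\alpha_2$. Put $Y=\gamma G(\psi)$. Then $Y$ is constant near $W^-$ and
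$$\Delta Y=\gamma G''(\psi)|\nabla\psi|^2\ge0 .$$
Fix $\gamma>0$ so small that both $\int\Delta Y$ and $\int_\Sigma|\partial_\nu Y|\,dS$ are below $\epsilon$. Choose a smooth cutoff $\chi$ equal to $1$ near $\{\psi\ge\alpha_2\}$ and supported in $\{\psi>\alpha_1\}$. Then $\Delta Y$ has a positive lower bound on $\operatorname{supp}\nabla\chi$.

*Step 2: replace the outside charge by atoms.* We can replace the non-atomic charge outside $W$ by finitely many nearby atoms off $\Sigma\cup W$, without increasing the mass. Moreover, the resulting function $\tilde u$ can be made arbitrarily close to $u$ in two senses: $\tilde u-u$ is small in $C^1$ on $\operatorname{supp}\chi$, and its inner normal derivative is small in $L^1(\Sigma)$.

Indeed, the normal field of a unit charge at $y$ is bounded in $L^1(\Sigma)$ uniformly in $y$, and depends continuously on $y\notin\Sigma$. First discard the small amount of outside charge very near $W$, and the volume charge very near $\Sigma$. Then push the remaining outside surface charge slightly outward. By the jump relation for single layers, its normal field on $\Sigma$ converges in $L^1$ to the original inner trace. All the charge to be replaced now lies at positive distance from $\Sigma\cup W$, and Riemann sums finish the approximation.

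*Step 3: refine and glue.* Apply Proposition 1 in each ball of $W$, with the corresponding ball of $W^-$ as the inner ball. This gives $\Omega'$ and $u'$. Set
$$u_{\rm new}=\tilde u+\chi(u'-\tilde u)+Y .$$
Then
$$\Delta u_{\rm new}=(1-\chi)\Delta\tilde u+\chi\Delta u'+\big[2\nabla\chi\cdot\nabla(u'-\tilde u)+(u'-\tilde u)\Delta\chi+\Delta Y\big].$$
If the approximations in Step 2 and Proposition 1 are fine enough, all three terms are nonnegative. The total mass increases by at most $\epsilon$, since the Laplacian of the compactly supported function $\chi(u'-\tilde u)$ has total mass zero. Near $W^-$, the function $u_{\rm new}$ equals $u'$ plus a constant, so it is an exact solution with positive $A$.

*Step 4: keep the concentrated part.* By Proposition 1 and Vitali's theorem, choose a finite union $W_{\rm new}$ of disjoint closed balls in the interior of $W^-$ that contains all but $\epsilon$ of the charge there and is covered by balls with $\sum r_i^s\le\epsilon$. On $\Sigma'\cap W^-$, the inner flux is $c/(1-c)$ times the charge. The new configuration therefore has leak at most $C\epsilon$ larger than the old one.

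**The limit.** Repeat these steps with tolerances whose sum is sufficiently small. We obtain configurations $(\Omega_i,u_i,W_i)$ with decreasing $W_i$, total mass at most $2$, and leak at most $\varepsilon/2$. By discarding little enough charge in Step 2, we also keep the total mass at least $1/2$.

The non-atomic charge of $u_{i+1}$ lies in the interior of $W_i$, and we place all later atoms there. Outside $W_i$, the interface therefore never changes again, and all measures after stage $i$ equal the same finite sum of atoms. Apart from the origin, all charge stays in $\{1/2\le|x|\le3/2\}$.

Let $\mu$ be a weak subsequential limit of $\Delta u_i$, and put $K_\infty=\bigcap_iW_i$. Then $\mathcal H^s(K_\infty)=0$, and $K=\operatorname{supp}\mu$ lies in the union of $K_\infty$ and a countable set. Thus $\mathcal H^s(K)=0$. Also $\mu(\{0\})=c$.

The increasing union $S=\bigcup_i(\Sigma_i\setminus W_i)$ is a smooth hypersurface disjoint from $K$. The fields converge locally uniformly near $S$ along the subsequence, so Fatou's lemma gives
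$$\int_S|\mathbf E\cdot\nu|\,dS\le\varepsilon/2 .$$

Send each point swept by the backward flow to its starting point on the outer sphere. This map is smooth. Since $\mathcal H^{N-1}(K_\infty)=0$, the trajectories that meet $K_\infty\setminus K$ have zero flux. By conservation of flux and the area formula, those that meet $S$ have flux at most $\varepsilon/2$.

Consider any trajectory that enters $B_{1/2}$ without meeting $K_\infty$. Its arc up to a point of $B_{1/2}$ is compact, so it avoids some $W_i$. The arc starts outside $\Omega_i$ and ends inside it, and therefore meets $\Sigma_i\setminus W_i\subset S$. Hence the flux entering $B_{1/2}$ is at most $\varepsilon/2$.

Normalizing $\mu$ to a probability measure leaves the field lines unchanged. Its mass before normalization lies in $[1/2,2]$, so the theorem holds with $p_0=c/2$. ∎

## B Limitations and Future Directions

Theorem 2 requires $N\ge4$. In $\mathbb R^3$ the capacity of a thin tube decays only logarithmically, so the barrier in Lemma 3 fails, and we do not determine the threshold there. We also do not decide the case of nonpolar supports of dimension exactly $N-2$.

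The example is a worst-case construction. The mass $p_0(N,s)$ that we obtain is small, the support is tuned to its own field at every scale, and only its Hausdorff dimension is controlled. It would be interesting to know whether the threshold changes for Ahlfors regular data or under a bound on box dimension.
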